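\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}

\title{A short consistency proof for the cost-sensitive constrained Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The cost-sensitive constrained Lasso minimizes a penalized mean squared error over a closed convex set. Blanquero, Carrizosa, Ram\'irez-Cobo and Sillero-Denamiel derived the strong consistency of its solution and its optimal value from the theory of Sample Average Approximation.

We give an elementary proof of their theorem. The sample and population objectives agree on the whole space up to a factor that tends to one. Hence the optimal values converge and the sample solutions form a minimizing sequence, which converges by the parallelogram law. No compact set is needed, and the only limit theorem used is the strong law of large numbers for the entries of one matrix. Under strict feasibility, the argument also covers constraints estimated from the data.
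\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a response $Y$, predictors $X_1,\ldots,X_p$, and the vector $X=(1,X_1,\ldots,X_p)'$. From independent copies $(y_i,x_i)$ of $(Y,X)$, a Lasso-type method \cite{Tib} estimates a coefficient vector $\beta\in\R^{p+1}$ by minimizing the first of the functions
\begin{equation}\label{eq:obj}
f_n(\beta)=\frac1n\sum_{i=1}^n(y_i-x_i'\beta)^2+\lambda\|\A\beta\|_1,
\qquad
f(\beta)=E[(Y-X'\beta)^2]+\lambda\|\A\beta\|_1,
\end{equation}
where $\lambda\ge0$ and the matrix $\A$ are fixed. The cost-sensitive constrained Lasso (CSCLasso) of Blanquero et al.\ \cite{BCRS} restricts $\beta$ to a closed convex set $B$, in order to limit the prediction error on certain groups of individuals. The main theorem of \cite{BCRS}, Theorem 2 there, says that the minimum and the minimizer of $f_n$ on $B$ converge with probability one (w.p.\ 1) to those of $f$.

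A small example shows the obstacle and the way around it. Suppose that only an intercept is fitted, that $\lambda=0$, and that $Y$ is standard normal. Then $f(\beta)=1+\beta^2$ and, with bars denoting sample means,
\[
f_n(\beta)-f(\beta)=(\overline{y^2}-1)-2\beta\,\overline{y}.
\]
W.p.\ 1 this difference is unbounded in $\beta$ for every $n$. A proof based on uniform convergence must therefore confine the solutions to a bounded set. However,
\[
|f_n(\beta)-f(\beta)|\le\big(|\overline{y^2}-1|+|\overline{y}|\big)\,f(\beta)\qquad\text{for all }\beta,
\]
so the \emph{relative} error does tend to zero uniformly on the whole line. The same is true in general, and this makes the confinement unnecessary.

The existing proofs that we know work on compact sets. In \cite{BCRS}, coercivity provides such a set, an integrable envelope is built on it, and two results of Shapiro, Dentcheva and Ruszczy\'nski are invoked: a uniform law of large numbers \cite[Theorem 7.48]{SDR} and a convergence theorem for minimizers \cite[Theorem 5.3]{SDR}. The latter also requires the sample solutions to lie eventually in one fixed compact set, a step left implicit in \cite{BCRS}. Convexity offers a second route, developed by Hjort and Pollard \cite{HP}, used for the Lasso by Knight and Fu \cite{KF}, and carried out under convex constraints by Brunel \cite[Theorem 1]{Bru}. It needs no envelope. Instead it relies on the theorem that pointwise convergence of finite convex functions is uniform on compact sets \cite[Theorem 10.8]{Roc}, followed by an argument that localizes the minimizers. Both routes apply to far more general losses than ours. Table \ref{tab:comp} shows what is saved by using the quadratic structure.

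\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\hline
\emph{Step} & \emph{Proof in \cite{BCRS}} & \emph{Convexity route \cite{Bru}} & \emph{This paper}\\
\hline
Population solution & coercivity, strict convexity & to be checked separately & inequality \eqref{eq:mid}\\
Probability & envelope, uniform law & strong law on a dense set & strong law, one matrix\\
Uniformity in $\beta$ & \cite[Theorem 7.48]{SDR} & \cite[Theorem 10.8]{Roc} & inequality \eqref{eq:form}\\
Localization & required & boundary comparison & none\\
Convergence & \cite[Theorem 5.3]{SDR} & shrinking neighbourhoods & inequality \eqref{eq:mid} again\\
\hline
\end{tabular}
\caption{Ingredients of three consistency proofs}\label{tab:comp}
\end{table}

The devices we use are all known. Greenshtein and Ritov \cite{GR} study the Lasso by writing its prediction risk as a quadratic form in an augmented coefficient vector. Multiplicative comparison of two least squares objectives is standard in randomized sketching \cite[Section 2.5]{Woo}; see also \cite{PW} for convex constraints. The closest statement is that of Magdon-Ismail and Gittens \cite[Theorem 2.4]{MG}, who obtain the approximation factor $(1+\varepsilon)/(1-\varepsilon)$ for an arbitrary feasible set and an arbitrary nonnegative penalty. Our chain \eqref{eq:chain} is that argument, with the population in place of the full data set and the sample in place of the sketch. The treatment of minimizing sequences comes from the classical proof of the projection theorem in Hilbert space \cite[Theorem 4.10]{Rud}. Deducing limit theorems from deterministic inequalities is advocated for ordinary least squares by Kuchibhotla, Brown and Buja \cite[Section 8]{KBB}. Our contribution is to combine these devices into a proof of the whole consistency theorem. None of these results is assumed below.

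Section \ref{sec:def} fixes the setting, Section \ref{sec:theory} states the results, and Section \ref{sec:concl} discusses their scope. Complete proofs are in the Appendix.

\section{The constrained problem: definition and key aspects}\label{sec:def}

\subsection{Definition}

We adopt the setting of \cite[Section 3.3]{BCRS}. The vector $(Y,X_1,\ldots,X_p)$ is absolutely continuous, the observations are i.i.d., and $B\subseteq\R^{p+1}$ is a fixed nonempty closed convex set. It may be unbounded or have empty interior. The \emph{true} problem and the \emph{sample} problem are to minimize $f$ and $f_n$ over $B$, and their optimal values are
\[
\nu=\inf_{\beta\in B}f(\beta),\qquad \hat\nu_n=\inf_{\beta\in B}f_n(\beta).
\]
No linear model for $Y$ is assumed. We write $\|\cdot\|$ for the Euclidean norm of a vector and for the corresponding operator norm of a matrix.

\subsection{The role of the second moments}

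Put $Z=(Y,X')'$, $z_i=(y_i,x_i')'$ and $w_\beta=(1,-\beta')'$, so that $Y-X'\beta=w_\beta'Z$. For a symmetric matrix $S$ of order $p+2$, define
\[
F_S(\beta)=w_\beta'Sw_\beta+\lambda\|\A\beta\|_1 .
\]
When $Z$ has finite second moments, both objectives in \eqref{eq:obj} belong to this family:
\[
f=F_M,\quad f_n=F_{M_n},\qquad\text{where}\quad M=E[ZZ'],\quad M_n=\frac1n\sum_{i=1}^nz_iz_i'.
\]

\section{Theoretical properties}\label{sec:theory}

Sections \ref{sec:exist} and \ref{sec:cons} give the theorem of \cite{BCRS}. Section \ref{sec:est} is an extension and is not needed for it.

\subsection{Existence, uniqueness and minimizing sequences}\label{sec:exist}

A sequence in $B$ is called \emph{minimizing} for a function if the values along it tend to the infimum of that function over $B$.

\begin{prop}\label{prop:mid}
Let $S$ be positive definite, with least eigenvalue $\sigma$. For all $\alpha,\beta\in B$,
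\begin{equation}\label{eq:mid}
\frac{\sigma}{2}\|\alpha-\beta\|^2\le F_S(\alpha)+F_S(\beta)-2\inf_BF_S .
\end{equation}
Consequently, $F_S$ has exactly one minimizer on $B$, and every minimizing sequence converges to it.
\end{prop}

\subsection{Consistency of the CSCLasso}\label{sec:cons}

The next statement contains Proposition 3 and Theorem 2 of \cite{BCRS}. The further hypothesis $E[\|YX\|]<\infty$ made there follows from the other two by the Cauchy--Schwarz inequality.

\begin{thm}\label{thm:main}
Suppose that $E[\|X\|^2]<\infty$ and $E[Y^2]<\infty$. Then the true problem has a unique solution $\beta^*$. Moreover, w.p.\ 1, the sample problem has a unique solution $\hat\beta_n$ for all large $n$, and
\[
\hat\nu_n\to\nu,\qquad\hat\beta_n\to\beta^*.
\]
\end{thm}

\begin{rem}
The proof is quantitative. Let $\mu>0$ be the least eigenvalue of $M$ and let $\varepsilon_n=\|M_n-M\|/\mu$. Whenever $\varepsilon_n<1$, inequalities \eqref{eq:chain} and \eqref{eq:mid} give
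\[
|\hat\nu_n-\nu|\le\varepsilon_n\nu,\qquad
\|\hat\beta_n-\beta^*\|^2\le\frac{4\nu}{\mu}\,\frac{\varepsilon_n}{1-\varepsilon_n}.
\]
These bounds are deterministic and hold around any positive definite matrix. Thus the minimum and the minimizer of $F_S$ are continuous in $S$ on the positive definite matrices, which also settles the measurability of the estimators.
\end{rem}

\begin{rem}
Absolute continuity can be weakened to positive definiteness of $E[XX']$. To see this, add $1$ to the upper left entries of $M$ and $M_n$. This adds the constant $1$ to both objectives and leaves $M_n-M$ unchanged. The new population form $E[(u'Z)^2]+u_1^2$ vanishes only if $u_1=0$, and then only if $u=0$. So it is positive definite, and the proof applies. In the same way, Proposition \ref{prop:mid} gives existence and uniqueness for every sample whose design matrix has full column rank, which is Theorem 1 of \cite{BCRS}.
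\end{rem}

\subsection{Consistency under estimated constraints}\label{sec:est}

The consistency theorem of \cite{BCRS} keeps $B$ fixed, whereas in applications the group errors and their thresholds are computed from the sample. To describe this, let $D_1,\ldots,D_L\in\{0,1\}$ indicate membership in $L\ge1$ possibly overlapping groups, with $P(D_l=1)>0$. The observations are now i.i.d.\ copies of $(Z,D_1,\ldots,D_L)$. Let $r_l(\beta)=E[(Y-X'\beta)^2\mid D_l=1]$, and let $r_{l,n}(\beta)$ be the mean squared error over those of the first $n$ observations that belong to group $l$. Given constants $t_l$ and random thresholds $t_{l,n}$, the true and sample feasible sets are
\[
B=\{\beta: r_l(\beta)\le t_l\text{ for all }l\},\qquad
B_n=\{\beta: r_{l,n}(\beta)\le t_{l,n}\text{ for all }l\}.
\]
Results for estimated feasible sets under Slater's condition belong to the general theory in \cite[Section 5.1]{SDR}. In our setting, only the usual step of moving slightly towards a strictly feasible point has to be added to the proof.

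\begin{thm}\label{thm:est}
Under the moment conditions of Theorem \ref{thm:main}, suppose that $t_{l,n}\to t_l$ w.p.\ 1 for all $l$, and that some $\beta^\circ$ satisfies $r_l(\beta^\circ)<t_l$ for all $l$. Then the conclusions of Theorem \ref{thm:main} hold when the sample problem is solved over $B_n$.
\end{thm}

The thresholds proposed in \cite[Section 2.3]{BCRS} are multiples of $r_{l,n}$ evaluated at a least squares or Lasso fit. For fixed multipliers they converge w.p.\ 1: the fits converge by Theorem \ref{thm:main} with $B=\R^{p+1}$, and the coefficients of the quadratic $r_{l,n}$ converge by the strong law.

Strict feasibility cannot simply be omitted. Take one group consisting of all individuals, with $t_1=\min r_1$ and $t_{1,n}=(1-1/n)\min r_{1,n}$. Then $B$ is nonempty and, w.p.\ 1, $t_{1,n}\to t_1>0$, yet $B_n$ is empty for all large $n$.

\section{Conclusions and extensions}\label{sec:concl}

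Strong consistency of the CSCLasso follows from the convergence of one matrix and two elementary inequalities. The proofs use only that the penalty is nonnegative, convex and continuous, so they apply unchanged to ridge, elastic net and group Lasso penalties. Independence is used only to obtain convergence of sample moments. In particular, Theorem \ref{thm:main} holds for any sampling scheme in which $M_n\to M$ w.p.\ 1, such as a stationary ergodic one. The argument does depend on the squared loss. For other losses, such as the logistic one, the general methods of \cite{Bru,HP,SDR} remain the appropriate tools.

\section*{Appendix: proofs}

\subsection*{Proof of Proposition \ref{prop:mid}}

The infimum is finite, since $F_S\ge0$ and $B\neq\emptyset$. The midpoint $m=(\alpha+\beta)/2$ lies in $B$, and $w_m=(w_\alpha+w_\beta)/2$. By the parallelogram law for the quadratic term and the triangle inequality for the penalty,
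\[
F_S(\alpha)+F_S(\beta)-2F_S(m)\ \ge\ \tfrac12(w_\alpha-w_\beta)'S(w_\alpha-w_\beta)\ \ge\ \tfrac{\sigma}{2}\|\alpha-\beta\|^2 .
\]
As $F_S(m)\ge\inf_BF_S$, this proves \eqref{eq:mid}. By \eqref{eq:mid}, every minimizing sequence is Cauchy. Its limit is a minimizer, because $B$ is closed and $F_S$ is continuous. By \eqref{eq:mid} again, any two minimizers coincide. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

The entries of $ZZ'$ are bounded in absolute value by $\|Z\|^2$, so they are integrable. For $u\ne0$, the equation $u'Z=0$ confines $(Y,X_1,\ldots,X_p)$ to a hyperplane or to the empty set, and so has probability zero. Hence $u'Mu=E[(u'Z)^2]>0$. Thus $M$ has least eigenvalue $\mu>0$, and Proposition \ref{prop:mid} gives the unique solution $\beta^*$.

By the strong law of large numbers, $\varepsilon_n=\|M_n-M\|/\mu\to0$ w.p.\ 1. Fix an outcome for which this holds, and take $n$ so large that $\varepsilon_n<1$. For every $u$,
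\begin{equation}\label{eq:form}
|u'M_nu-u'Mu|\le\varepsilon_n\mu\|u\|^2\le\varepsilon_n\,u'Mu .
\end{equation}
So $M_n$ is positive definite too, and Proposition \ref{prop:mid} gives the unique solution $\hat\beta_n$. Since the penalty is nonnegative, \eqref{eq:form} with $u=w_\beta$ shows that $|f_n-f|\le\varepsilon_nf$ everywhere. Therefore
\begin{equation}\label{eq:chain}
(1-\varepsilon_n)\nu\ \le\ (1-\varepsilon_n)f(\hat\beta_n)\ \le\ f_n(\hat\beta_n)=\hat\nu_n\ \le\ f_n(\beta^*)\ \le\ (1+\varepsilon_n)\nu .
\end{equation}
Both ends tend to $\nu$, so $\hat\nu_n\to\nu$ and $f(\hat\beta_n)\to\nu$. The second limit says that $(\hat\beta_n)$ is a minimizing sequence for $f$, and Proposition \ref{prop:mid} yields $\hat\beta_n\to\beta^*$. \qed

\subsection*{Proof of Theorem \ref{thm:est}}

The set $B$ is closed and convex and contains $\beta^\circ$, so $\beta^*$ exists and is unique. Conditioning on $D_l=1$ preserves absolute continuity and finiteness of second moments. Hence $E[ZZ'\mid D_l=1]$ is positive definite. By the strong law for $D_lZZ'$ and for $D_l$, it is w.p.\ 1 the limit of the average of $z_iz_i'$ over group $l$. Fix an outcome for which these averages, the matrices $M_n$ and the thresholds all converge to their stated limits. In what follows, $n$ is large.

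Inequality \eqref{eq:form}, applied within each group, shows that $r_{l,n}/r_l\to1$ uniformly on $\R^{p+1}$. Also $t_{l,n}\to t_l>0$. Put
\[
h=\max_l\frac{r_l}{t_l},\qquad h_n=\max_l\frac{r_{l,n}}{t_{l,n}},
\]
so that $B=\{h\le1\}$ and $B_n=\{h_n\le1\}$. Then there are numbers $\kappa_n\ge1$ with $\kappa_n\to1$ such that, everywhere,
\[
\kappa_n^{-1}h\le h_n\le\kappa_nh,\qquad \kappa_n^{-1}f\le f_n\le\kappa_nf .
\]
Define
\[
s_n=\frac{\kappa_n-\kappa_n^{-1}}{\kappa_n-h(\beta^\circ)},\qquad T_n\beta=(1-s_n)\beta+s_n\beta^\circ .
\]
Since $h(\beta^\circ)<1$, we have $s_n\to0$ and $0\le s_n<1$. If $\beta\in B\cup B_n$, then $h(\beta)\le\kappa_n$, and convexity gives
\[
h(T_n\beta)\le(1-s_n)\kappa_n+s_nh(\beta^\circ)=\kappa_n^{-1}.
\]
Thus $T_n$ maps $B\cup B_n$ into $B\cap B_n$. In particular, the closed convex set $B_n$ is nonempty, and Proposition \ref{prop:mid} gives a unique minimizer $\hat\beta_n$ of $f_n$ on it.

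Let $\eta_n=s_nf(\beta^\circ)$, which tends to zero. As $f$ is convex and nonnegative, $f(T_n\beta)\le f(\beta)+\eta_n$ for every $\beta$. Using $T_n\hat\beta_n\in B$ and $T_n\beta^*\in B_n$, we obtain
\[
\nu-\eta_n\le f(T_n\hat\beta_n)-\eta_n\le f(\hat\beta_n)\le\kappa_n\hat\nu_n\le\kappa_nf_n(T_n\beta^*)\le\kappa_n^2(\nu+\eta_n).
\]
Both ends tend to $\nu$. Hence $\hat\nu_n\to\nu$, and $(T_n\hat\beta_n)$ is a minimizing sequence for $f$ on $B$. By Proposition \ref{prop:mid} it converges to $\beta^*$, and so does $\hat\beta_n=(T_n\hat\beta_n-s_n\beta^\circ)/(1-s_n)$. \qed

\begin{thebibliography}{99}

\bibitem{BCRS} R.~Blanquero, E.~Carrizosa, P.~Ram\'irez-Cobo, and M.~R. Sillero-Denamiel. A cost-sensitive constrained Lasso. \emph{Advances in Data Analysis and Classification}, 15:121--158, 2021. arXiv:2401.18023.

\bibitem{Bru} V.-E. Brunel. Asymptotics of constrained $M$-estimation under convexity. arXiv:2511.04612, 2025.

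\bibitem{GR} E.~Greenshtein and Y.~Ritov. Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. \emph{Bernoulli}, 10:971--988, 2004.

\bibitem{HP} N.~L. Hjort and D.~Pollard. Asymptotics for minimisers of convex processes. Preprint, 1993. arXiv:1107.3806.

\bibitem{KF} K.~Knight and W.~Fu. Asymptotics for Lasso-type estimators. \emph{Annals of Statistics}, 28:1356--1378, 2000.

\bibitem{KBB} A.~K. Kuchibhotla, L.~D. Brown, and A.~Buja. Model-free study of ordinary least squares linear regression. arXiv:1809.10538, 2018.

\bibitem{MG} M.~Magdon-Ismail and A.~Gittens. Fast fixed dimension $\ell_2$-subspace embeddings of arbitrary accuracy, with application to $\ell_1$ and $\ell_2$ tasks. arXiv:1909.12580, 2019.

\bibitem{PW} M.~Pilanci and M.~J. Wainwright. Randomized sketches of convex programs with sharp guarantees. arXiv:1404.7203, 2014.

\bibitem{Roc} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

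\bibitem{Rud} W.~Rudin. \emph{Real and Complex Analysis}. McGraw-Hill, third edition, 1987.

\bibitem{SDR} A.~Shapiro, D.~Dentcheva, and A.~Ruszczy\'nski. \emph{Lectures on Stochastic Programming: Modeling and Theory}. SIAM, 2009.

\bibitem{Tib} R.~Tibshirani. Regression shrinkage and selection via the Lasso. \emph{Journal of the Royal Statistical Society, Series B}, 58:267--288, 1996.

\bibitem{Woo} D.~P. Woodruff. Sketching as a tool for numerical linear algebra. arXiv:1411.4357, 2014.

\end{thebibliography}

\end{document}
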